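# Two traffic modes make the allocation of tasks on a linear bus strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quadratic assignment problem; Minimum linear arrangement; Product matrix; Networks on chip; 3D VLSI

## Abstract

When tasks communicate independently over a linear bus, the allocation of minimum power is a Quadratic Assignment Problem (QAP) with a product cost matrix, and it is solved by sorting. Emanuel, Wimer and Wolansky asked for models of dependent traffic that remain well-solvable. We show that tractability is already lost for a mixture of two independent models. Minimizing $\sum_{i<j}(p_ip_j+q_iq_j)|\pi(i)-\pi(j)|$ is strongly NP-hard, even when all the positive numbers $p_i,q_i$ are within a factor $1+1/n$ of each other. Thus minimum linear arrangement is strongly NP-hard for nonnegative weights taken from a positive semidefinite matrix of rank two. It is also strongly NP-hard for a sum matrix plus a product matrix. For every fixed number of nonnegative product matrices we give a polynomial-time approximation scheme. From two matrices on, no such scheme can be fully polynomial unless P = NP.

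## 1. Introduction

We consider two ordering problems from VLSI design which Emanuel, Wimer and Wolansky [5] related to well-solvable QAPs. In both, a superposition of just two well-solvable cost matrices turns out to be intractable.

### 1.1. Minimizing the power of a shared bus under dependent traffic

Let $n$ tasks be allocated to $n$ equally spaced processors on a segmented linear bus, and let $\pi(i)$ be the position of task $i$. If $c_{ij}$ is the traffic between tasks $i$ and $j$, the dynamic power is proportional to

$$F(\pi)=\sum_{i<j}c_{ij}\,|\pi(i)-\pi(j)|. \tag{1.1}$$

The latency is given by the same expression with squared distances. In [5] the tasks are independent, so that $c_{ij}=p_ip_j$ with $p_i\ge0$. Once the $p_i$ are sorted, both objectives are minimized by the Symmetric Pyramidal Tour Permutation (SPTP) $\langle1,3,5,\dots,6,4,2\rangle$ [1,9]. The last section of [5] asks for models that allow dependence and preserve well-solvability.

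A basic source of dependence is an application that alternates between $r$ modes, with the tasks independent within each mode. Absorbing the duration of each mode into its activities gives

$$c_{ij}=\sum_{t=1}^{r}p_i^{(t)}p_j^{(t)},\qquad p_i^{(t)}\ge0. \tag{1.2}$$

If all modes rank the tasks in the same order, one SPTP minimizes every summand and hence the sum. We prove that two modes with opposite rankings make (1.1) strongly NP-hard.

### 1.2. Minimizing the number of vias in a 3D stack

Expression (1.1) also counts the through-silicon vias in a stack of circuits, where $c_{ij}$ is the number of signals between circuits $i$ and $j$. It is observed in [5] that a sum matrix or a product matrix gives a well-solvable problem. We prove strong NP-hardness for one of each,

$$c_{ij}=a_i+a_j+b_ib_j. \tag{1.3}$$

The result for two modes is derived from this case.

### 1.3. Comparing with known hard cases

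Garey, Johnson and Stockmeyer [6] proved that minimizing (1.1) is NP-hard for adjacency matrices of graphs, with no restriction on the rank. The closest results for low rank use a single product matrix and other distances:

- Burkard, Çela, Rote and Woeginger [1] proved NP-hardness of the turbine balancing problem.
- Çela, Schmuck, Wimer and Woeginger [3] showed that *maximization* over arbitrarily spaced points on a line is NP-hard, and solved it in pseudo-polynomial time.
- Çela, Deineko and Woeginger [2] reduced Partition to certain block-structured distances.

Low-rank quadratic programming is also NP-hard when the constraints are part of the input [8]. In our problem both the distances and the constraints are determined by $n$, so an instance must be encoded by two polynomially bounded numbers per task. We know of no earlier hardness result, even in the ordinary sense, for (1.2) with fixed $r$ and distances $|i-j|$.

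Section 2 encodes vertex cover in a restricted family of continuous layouts. Section 3 shows that optimal permutations are close to this family and deduces the hardness theorem. Section 4 gives the complementary algorithms.

## 2. The encoding of vertex cover by regular layouts

A *two-page graph* $\Gamma$ has vertices $1,\dots,m$ and a given partition of its edges into pages $\Gamma_{+1}$ and $\Gamma_{-1}$. No page contains edges $\{v,w\}$ and $\{v',w'\}$ with $v<v'<w<w'$. Let $\tau$ be the minimum size of a vertex cover of $\Gamma$.

Deciding whether $\tau\le k$ is NP-hard. Indeed, vertex cover is NP-hard for planar graphs [6]. Every planar graph has a crossing-free drawing, computable in polynomial time, in which the vertices lie on a line and each edge crosses that line at most once [4]. Replace each such crossing point by two consecutive vertices. This subdivides an edge twice, which increases the cover number by exactly one, and the result is a two-page graph.

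We fix a two-page graph with at least one edge. The following variant of the familiar lifting of a polygon subdivision is our only use of the pages.

**Lemma 1.** *For each $e\in\{+1,-1\}$ one can compute integers $H_e(1),\dots,H_e(m)$, and for each $f\in\Gamma_e$ an integer quadratic polynomial $\varphi_f$ with negative leading coefficient, such that*

$$H_e(v)+\varphi_f(v)=0\quad(v\in f),\qquad H_e(v)+\varphi_f(v)\le-1\quad(v\notin f).$$

*All the numbers and the running time are polynomially bounded in $m$.*

**Proof.** For $g=\{v,w\}\in\Gamma_e$ put $\psi_g(t)=(t-v)(w-t)$. For $g\ne f$ the edges do not cross, so there is a sign $s_{fg}$ with $s_{fg}\psi_g\ge0$ at both ends of $f$. Define

$$H_e(t)=|\Gamma_e|t^2-\sum_g|\psi_g(t)|,\qquad \varphi_f(t)=-|\Gamma_e|t^2+\sum_{g\ne f}s_{fg}\psi_g(t).$$

The leading coefficient of $\varphi_f$ is at most $-1$. The sum $H_e+\varphi_f$ vanishes at the ends of $f$ and is everywhere at most $-|\psi_f|$. $\square$

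We now construct an instance of (1.3), allowing rational numbers of either sign for the moment. It has a *skeleton*, made of large groups of identical tasks, and one additional task, a *probe*, for each edge. The skeleton will store one bit per vertex. Each probe will have two competitive locations, one for each end of its edge.

The parameters are $\Omega$, $X$, $W$, $\gamma_1,\dots,\gamma_{4m}$ and $Q$, chosen in this order, with $X$ and $Q$ integers. A parameter is *large* if it exceeds a suitable fixed polynomial in $m$ and the magnitudes of the earlier parameters. All of them can therefore be polynomially bounded in $m$.

Put $L=Q^4$. A group of *mass* $\mu$ consists of $\mu L$ tasks. Each skeleton task has a *level* $\alpha$, a *charge* $\beta$ and two *corrections* $\tilde\alpha,\tilde\beta$. The probe of edge $f$ has two numbers $\alpha_f,\beta_f$. None of these depends on $Q$. The data in (1.3) are

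$$(a,b)=\left(Q^3\alpha+\frac{\tilde\alpha}{Q},\ \beta+\frac{\tilde\beta}{Q}\right)\ \text{for a skeleton task},\qquad (a,b)=Q^3(\alpha_f,\beta_f)\ \text{for a probe}. \tag{2.1}$$

**The skeleton.** Let $D=36m$, $R=X+D$ and $I=[-R,R]$. For $e=\pm1$ and $0\le u\le D$, the point $e(X+u)$ has *depth* $u$ on *arm* $e$.

We divide $I$ into *bands*. The central band is $[-X,X]$. Every other band consists of the points of both arms whose depths lie in an interval with integer ends. Each band owns tasks of total mass equal to its measure.

The depths $[36(v-1),36v]$ represent vertex $v$ and are divided as follows.

| Depth minus $36(v-1)$ | Contents |
|---|---|
| $[0,1]$, $[1,7]$ | reset $4v-3$, toggle $4v-3$ |
| $[7,8]$, $[8,14]$ | reset $4v-2$, toggle $4v-2$ |
| $[14,18]$ | spike $(v,+1)$ |
| $[18,22]$ | spike $(v,-1)$ |
| $[22,23]$, $[23,29]$ | reset $4v-1$, toggle $4v-1$ |
| $[29,30]$, $[30,36]$ | reset $4v$, toggle $4v$ |

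Tasks of a band with outer depth $d$ have level $-d$. Central tasks have charge $0$ and a level $A\ge0$ specified below. Put $e_j=+1$ for odd $j$ and $e_j=-1$ for even $j$. The other charges are as follows.

1. Toggle $j$ is one band, with outer depth denoted by $d_j$. It owns *major* tasks of mass $9$ and charge $e_j$, and *minor* tasks of mass $3$ and charge $-e_j$. Its interval on arm $e_j$ is its *active interval*.
2. Reset $j$ is one band. Its tasks have charge $-12m$ if $j=1$, and $-6e_j(4m-j+1)$ otherwise.
3. Spike $(v,e)$ consists of four bands of unit depth. Their charges, listed outwards, are $e\omega_{v,e},-e\omega_{v,e},-e\omega_{v,e},e\omega_{v,e}$, with $\omega_{v,e}$ specified below. The middle depth of the spike is denoted by $T_{v,e}$.

A *layout* is a piecewise constant assignment of the kinds of skeleton tasks to the points of $I$, in which each kind covers a set of measure equal to its mass. It turns $\alpha,\beta,\tilde\alpha,\tilde\beta$ into functions on $I$. Define

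$$V(x)=\int_{-R}^{x}\beta(y)\,dy,\qquad Y(x)=\int_I\beta(y)|x-y|\,dy .$$

A layout is *regular*, with *state* $\sigma\in\{+1,-1\}^{4m}$, if every task lies in its own band and the minor tasks of toggle $j$ fill one half of its active interval. This is the outer half if $\sigma_j=+1$ and the inner half if $\sigma_j=-1$.

Let us compute $V$ and $Y$ for a regular layout. Write $V_e(u)$ for the value of $12m+\int_0^x\beta$ at $x=e(X+u)$. Its derivative in $u$ is $e\beta$. By induction on $j$, the pair $(V_{e_j},V_{-e_j})$ equals $(0,6(4m-j+1))$ at the inner end of toggle $j$ and $(0,6(4m-j))$ at its outer end. In particular $V_{+1}(D)=V_{-1}(D)=0$. Hence the total charge is zero, $V_e(u)=V(e(X+u))$, and $V=12m$ on the central band.

On the active interval of toggle $j$, the function $V$ is the tent

$$\sigma_j\bigl(3-|u-d_j+3|\bigr), \tag{2.2}$$

whose integral is $9\sigma_j$. Outside the active intervals $V$ does not depend on $\sigma$. The sum $V_{+1}+V_{-1}$ is constant between toggles. At distance $s$ from the inner end of a toggle it is at least $6-s-\min(s,6-s)$. It is therefore nonnegative everywhere.

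Since $Y'=2V$, we have

$$Y(e(X+u))=Y(0)+2e\bigl(12mX+h_e(u)\bigr),\qquad h_e(u)=\int_0^uV_e . \tag{2.3}$$

Here $Y(0)$ is affine in $\sigma$, because $\beta(x)$ is. We split

$$h_e=h_e^0+h_e^{\rm tog}+h_e^{\rm sp}.$$

The term $h_e^{\rm tog}(u)$ is the integral up to depth $u$ of the tents (2.2) on arm $e$. The spikes contribute

$$h_e^{\rm sp}(u)=\sum_v\bigl[\omega_{v,e}\,\chi(u-T_{v,e})-\omega_{v,-e}\,\chi(u-T_{v,-e})\bigr],$$

where $\chi(s)$ equals $1-s^2/2$ for $|s|\le1$, equals $(2-|s|)^2/2$ for $1\le|s|\le2$, and vanishes elsewhere. The remaining function $h_e^0$ depends only on $m$ and $e$, and its slope is at most $24m$ in absolute value.

**The probes and the spike heights.** Let $G(u)=-\int_0^u\alpha(X+s)\,ds$ in a regular layout. Increasing the depth by $36$ lowers the level by $36$, so $G(T_{v,e})$ equals $648v^2$ plus an affine function of $v$. Also $T_{v,e}$ is affine in $v$ with slope $36$. For $f\in\Gamma_e$ we can therefore choose rationals $\lambda_f>0$, $\alpha_f$ and $\kappa_f$ such that

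$$-\lambda_f\bigl(G(T_{v,e})+\alpha_fT_{v,e}\bigr)=20\varphi_f(v)+\kappa_f\qquad(1\le v\le m). \tag{2.4}$$

They are obtained by comparing coefficients, depend only on $\Gamma$, and are polynomially bounded, as is $1/\lambda_f$. Set

$$\beta_f=-\frac{eX}{\lambda_f},\qquad \omega_{v,e}=\Omega+20H_e(v)-h_e^0(T_{v,e}), \tag{2.5}$$

$$A=\max\{0,\max_f\alpha_f\},\qquad U=\frac{X}{\max_f\lambda_f}.$$

**The corrections.** Let $w_{4v}=4$, $w_{4v-2}=-1$, and $w_j=0$ for odd $j$. For $W>0$ put $W_j=W\sum_{i\ge j}w_i$, which is positive.

In toggle $j$, major tasks of mass $1$ are *marked* and have $(\tilde\alpha,\tilde\beta)=-W_j(16m,e_j)$. The minor tasks have $(\tilde\alpha,\tilde\beta)=(\gamma_j,0)$. All other corrections are zero.

Section 3 will show that the competition between states is decided by

$$\Psi(\sigma)=\min M+\sum_f\min_{\xi\in I}P_f(\xi), \tag{2.6}$$

where the first minimum is over the regular layouts with state $\sigma$, and

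$$M=\int_I\bigl(\tilde\alpha x^2+\tilde\beta Y\bigr)dx,\qquad P_f(\xi)=2\int_0^{|\xi|}(\alpha_f-\alpha(x))\,x\,dx+\beta_fY(\xi).$$

We evaluate these two kinds of terms in turn. Every affine function of $\sigma$ that appears below has explicit, polynomially bounded rational coefficients.

Call $\sigma$ *consistent* if there are signs $s_1,\dots,s_m$ with

$$(\sigma_{4v-3},\sigma_{4v-2},\sigma_{4v-1},\sigma_{4v})=(s_v,s_v,-s_v,-s_v)\qquad(1\le v\le m).$$

In that case the two tents of each vertex cancel on each arm, and

$$h_e^{\rm tog}(T_{v,e})=9s_v. \tag{2.7}$$

The marked tasks serve to enforce consistency.

**Lemma 2.** *Let $X$ be large. The minimum of $M$ over the regular layouts with state $\sigma$ is attained by a layout with integer breakpoints. It equals*

$$\frac92W\Delta(\sigma)+9\sum_j(X+d_j-3)\gamma_j\sigma_j$$

*plus an affine function of $\sigma$ whose linear part does not depend on the $\gamma_j$. Here $\Delta(\sigma)=0$ if $\sigma$ is consistent, and $\Delta(\sigma)\ge4$ otherwise.*

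**Proof.** Integration of $x^2$ shows that the minor tasks of toggle $j$ contribute a constant plus $9(X+d_j-3)\gamma_j\sigma_j$.

The only freedom is the location of the marked tasks among the major ones. By (2.3), the integrand of $M$ for a marked task at $e(X+u)$ is

$$-W_j\bigl[16mX^2+e_jY(0)\bigr]-32mXW_j\Bigl[u+\tfrac34ee_j+\eta\Bigr],\qquad \eta=\frac{16mu^2+2ee_jh_e(u)}{32mX}. \tag{2.8}$$

For large $X$ we have $|\eta|<1/4$ and $|\partial\eta/\partial u|<1$. The marked tasks occupy the available set of measure $1$ on which the last bracket is largest. That bracket increases with the depth on each arm.

If $\sigma_j=-1$, the depths $[d_j-1,d_j]$ on arm $e_j$ are available. There the bracket exceeds $d_j-1/2$, while on the other arm it is below $d_j-1/2$.

If $\sigma_j=+1$, only depths up to $d_j-3$ are available on arm $e_j$. There the bracket is below $d_j-2$, while at the depths $[d_j-1,d_j]$ of the other arm it exceeds $d_j-2$.

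In both cases the marked tasks occupy the depths $[d_j-1,d_j]$ on arm $e=-e_j\sigma_j$. Every function of the single sign $\sigma_j$ is affine. Thus, up to an affine function, the integral of (2.8) is the contribution of the earlier tents on that arm. With $Z_j=\sigma_1+\dots+\sigma_j$ and $Z_0=0$, this contribution is

$$18W_j\sigma_j\sum_{i<j}\sigma_i\,\frac{1-e_ie_j\sigma_j}{2}=9W_j\sigma_jZ_{j-1}-9W_je_j\sum_{i<j}e_i\sigma_i .$$

The last sum is linear. Since $2\sigma_jZ_{j-1}=Z_j^2-Z_{j-1}^2-1$, summation by parts turns $\sum_j9W_j\sigma_jZ_{j-1}$ into a constant plus $\frac92W\Delta(\sigma)$, where

$$\Delta(\sigma)=\sum_{v=1}^m\bigl(4Z_{4v}^2-Z_{4v-2}^2+4\bigr).$$

Both $Z_{4v}$ and $Z_{4v-2}$ are even. If $Z_{4v}\ne0$, then $|Z_{4v-2}|\le|Z_{4v}|+2\le2|Z_{4v}|$, and the summand is at least $4$. If $Z_{4v}=0$, the summand is $0$ when $|Z_{4v-2}|=2$ and $4$ otherwise. All summands vanish exactly when $\sigma$ is consistent. $\square$

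The probes test whether the edges are covered.

**Lemma 3.** *Let $\Omega$ and then $X$ be large. Up to an affine function of $\sigma$ and an error of absolute value at most $U/8$, the sum $\sum_f\min P_f$ equals*

$$-\sum_f\frac{2X}{\lambda_f}\,\theta_f(\sigma).$$

*Here $|\theta_f(\sigma)|\le18m$ for every state, and $\theta_f(\sigma)=9\max_{v\in f}s_v$ for every consistent state.*

**Proof.** Let $f\in\Gamma_e$. The first term of $P_f$ is even in $\xi$. We have $Y(X+u)>Y(-X-u)$ because $V_{+1}+V_{-1}\ge0$, and $\beta_f$ has sign $-e$. Hence a point of arm $e$ is better than its mirror image.

On the central band the first term is nonincreasing in $|\xi|$, since $A\ge\alpha_f$, and $\beta_fY$ decreases towards $eX$. The minimum of $P_f$ is therefore attained on arm $e$.

By (2.3) and (2.5),

$$P_f(e(X+u))=\text{const}+\beta_fY(0)-\frac{2X}{\lambda_f}J(u)+2\int_0^u\bigl(\alpha_f-\alpha(X+s)\bigr)s\,ds, \tag{2.9}$$

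where $J(u)=h_e(u)-\lambda_f(G(u)+\alpha_fu)$. There is a polynomial $\Lambda$ in $m$, independent of $\Omega$, $X$ and $\sigma$, that bounds both the absolute value of the last term and the Lipschitz constant of $J-h_e^{\rm sp}$.

By (2.4) and (2.5),

$$J(T_{v,e})=\Omega+\kappa_f+\Bigl[20\bigl(H_e(v)+\varphi_f(v)\bigr)+h_e^{\rm tog}(T_{v,e})\Bigr]. \tag{2.10}$$

Let $\theta_f(\sigma)$ be the maximum of this bracket over $v$. Lemma 1 and $|h_e^{\rm tog}|\le18m$ give $|\theta_f|\le18m$. For a consistent state, (2.7) shows that the bracket is $9s_v$ at the ends of $f$ and at most $-11$ at other vertices. This gives the stated value.

It remains to compare (2.10) with other depths. For $|s|\le1$,

$$J(T_{v,e}+s)-J(T_{v,e})\le\Lambda|s|-\frac{\omega_{v,e}s^2}{2}\le\frac{\Lambda^2}{2\omega_{v,e}}\le\frac{\Lambda^2}{\Omega},$$

since $\omega_{v,e}\ge\Omega/2$ for large $\Omega$. At every remaining depth $h_e^{\rm sp}\le\frac12\max_v\omega_{v,e}$. There $J$ is at most $\Omega/2$ plus a polynomial in $m$, which for large $\Omega$ is less than (2.10).

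The error for edge $f$ is consequently at most $2X\Lambda^2/(\lambda_f\Omega)+\Lambda$. For large $\Omega$ the first terms sum to at most $U/16$. For large $X$ the second terms do too. $\square$

**Lemma 4.** *One can compute polynomially bounded $W$ and $\gamma_j$, and a number $C_1$, such that*

$$\bigl|\min_\sigma\Psi(\sigma)-C_1-U\tau\bigr|\le U/8 .$$

**Proof.** Take $W=mU+\sum_f2mX/\lambda_f$. By Lemma 2, the $\gamma_j$ can add any prescribed linear function to $\Psi$. Using also Lemma 3, choose them so that, with error at most $U/8$,

$$\Psi(\sigma)-C_1=\frac92W\Delta(\sigma)+U\sum_v\frac{1+\sigma_{4v-3}}2+\sum_f\frac{2X}{\lambda_f}\bigl(9-\theta_f(\sigma)\bigr).$$

For an inconsistent state the right side is at least $18W-18m\sum_f2X/\lambda_f=18mU$.

For a consistent state let $S=\{v:s_v=+1\}$. The right side is $U|S|$, plus $36X/\lambda_f\ge U$ for each edge $f$ not covered by $S$. Adding one end of each uncovered edge to $S$ gives a cover. So this value is at least $U\tau$, with equality when $S$ is a minimum cover. $\square$

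## 3. The hardness of the QAP with two modes

All parameters except $Q$ are now fixed. In this section $O(\cdot)$ hides factors that are polynomial in $m$ and independent of $Q$.

For an arbitrary layout $\rho$ define

$$E(\rho)=Q^3\int_I\alpha x^2\,dx-\int_IV^2\,dx .$$

By (2.2), all regular layouts have the same value $E_0$. The number $B=\int_I|\beta|\ge1$ depends neither on the layout nor on $X$, and we include $X\ge7B$ among the requirements on $X$.

**Lemma 5.** *If $E(\rho)\le E_0+O(Q^{-1})$, then*

1. *$E(\rho)\ge E_0-O(Q^{-3/2})$;*
2. *$\rho$ or its mirror image agrees with a regular layout outside a set of measure $O(Q^{-1/2})$.*

**Proof.** We make $\rho$ regular in three steps.

*Returning the tasks to their bands.* Number the bands outwards. Let $[-R_k,R_k]$ be the union of the first $k$ bands, and let $S_k$ be the set occupied by their tasks. These two sets have equal measure. Let $\delta_k$ be the measure of their symmetric difference $N_k$. Then

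$$\int_{S_k}x^2\,dx-\int_{-R_k}^{R_k}x^2\,dx=\int_{N_k}|x^2-R_k^2|\,dx\ge\int_{N_k}\bigl||x|-R_k\bigr|\,dx\ge\frac{\delta_k^2}{8}.$$

The last inequality holds because the set where $||x|-R_k|<s$ has measure at most $4s$.

The levels decrease by at least $1$ from each band to the next. Hence $\alpha$ is a constant plus a combination of the indicators of the $S_k$ with coefficients at least $1$. The first term of $E$ thus exceeds its regular value by at least $Q^3\sum_k\delta_k^2/8$. Since $\int V^2=O(1)$, it follows that $\sum_k\delta_k=O(Q^{-3/2})$.

Every misplaced point lies in some $N_k$. We can therefore return all tasks to their bands by changing a set of measure $O(Q^{-3/2})$. This does not increase the first term of $E$, and it changes the second by $O(Q^{-3/2})$.

*Returning the minor tasks to the active intervals.* Let $\mu$ be the mass of minor tasks now outside their active intervals. Then $V=12m-2\mu$ on the central band. Mirroring preserves $E$ and replaces $\mu$ by $12m-\mu$, so we may assume $\mu\le6m$.

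Exchange these tasks with major tasks in the corresponding active intervals. The integral of $V^2$ over the central band increases by

$$2X\bigl[(12m)^2-(12m-2\mu)^2\bigr]\ge48mX\mu .$$

Everywhere $|V|\le B$, and $V$ changes by at most $2\mu$. The integral over the arms therefore decreases by at most $8DB\mu=288mB\mu$. As $X\ge7B$, the exchange lowers $E$ by at least $\mu$.

*Sorting the active intervals.* Now $V$ has its regular values outside the active intervals. Parametrize active interval $j$ by $s\in[0,6]$. On it $V$ has slopes $\pm1$ and vanishes at both ends, so $|V(s)|\le\ell(s):=3-|s-3|$.

Put $z_j=3-|V(3)|$. By changing a set of measure $z_j$ we can gather the minor tasks in one half, after which $|V|=\ell$. Before this change, for $|s-3|\le z_j/4$, we have $\ell-|V|\ge z_j/2$ and $\ell+|V|\ge2$. The change therefore lowers $E$ by at least $z_j^2/2$.

The resulting layout is regular, and so

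$$E(\rho)\ge E_0-O(Q^{-3/2})+\mu+\frac12\sum_jz_j^2 .$$

This proves assertion 1. It also gives $\mu=O(Q^{-1})$ and $z_j=O(Q^{-1/2})$, which proves assertion 2. $\square$

We next return from layouts to permutations.

**Lemma 6.** *For the instance (2.1) one can compute a number $C_2$ such that*

$$L^{-3}\min_\pi F(\pi)=C_2+Q^{-1}\min_\sigma\Psi(\sigma)+O(Q^{-3/2}).$$

**Proof.** Put $x_i=\pi(i)-(n+1)/2$. Since $\sum_j|x_i-x_j|=x_i^2+(n^2-1)/4$,

$$F(\pi)=\frac{n^2-1}{4}\sum_ia_i+\sum_ia_ix_i^2+\sum_{i<j}b_ib_j|x_i-x_j| . \tag{3.1}$$

Delete the probes and give the $2RL$ skeleton tasks consecutive cells of length $1/L$ in $I$. This defines a layout $\rho$. Let $y_i$ be the center of the cell of task $i$, and let $\xi_f$ be the cell boundary at which probe $f$ was deleted. Then

$$x_i=Ly_i+\frac12\sum_f\operatorname{sgn}(y_i-\xi_f),\qquad x_f=L\xi_f+O(1).$$

Substitute this in (3.1), divide by $L^3$, and recall that $L=Q^4$. The contributions are as follows.

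- The terms $a_ix_i^2$ of the skeleton give
$$Q^3\!\int\alpha x^2+Q^{-1}\!\int\tilde\alpha x^2+Q^{-1}\sum_f\int\alpha x\operatorname{sgn}(x-\xi_f)+O(Q^3L^{-2}).$$
- The term $a_fx_f^2$ of a probe gives $Q^{-1}\alpha_f\xi_f^2+O(Q^3L^{-2})$.
- Pairs of skeleton tasks give $\frac12\iint b(x)b(y)|x-y|+O(L^{-1})$. Because $\int\beta=0$, this equals $-\int V^2+Q^{-1}\int\tilde\beta Y+O(Q^{-2})$.
- Pairs consisting of probe $f$ and a skeleton task give $Q^{-1}\beta_fY(\xi_f)+O(Q^{-2})$.
- Pairs of probes give $O(Q^6L^{-2})=O(Q^{-2})$.

Hence, with $C_0=(n^2-1)\sum_i a_i/(4L^3)$, every permutation satisfies

$$L^{-3}F(\pi)=C_0+E(\rho)+Q^{-1}\Phi(\rho,\xi)+O(Q^{-2}), \tag{3.2}$$

where

$$\Phi(\rho,\xi)=M+\sum_f\Bigl[\alpha_f\xi_f^2+\int_I\alpha x\operatorname{sgn}(x-\xi_f)\,dx+\beta_fY(\xi_f)\Bigr].$$

We have $\Phi=O(1)$. Moreover, $\Phi$ changes by $O(\delta)$ if the layout is changed on a set of measure $\delta$, or if the $\xi_f$ move by at most $\delta$.

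In a regular layout $\alpha$ is even, so the bracket equals $P_f(\xi_f)+2\int_0^R\alpha x\,dx$. Thus the minimum $\Phi_0$ of $\Phi$ over regular layouts and all $\xi$ equals $\min\Psi$ plus an explicit constant.

By Lemma 2, $\Phi_0$ is attained by a layout with integer breakpoints. Rounding the $\xi_f$ to cell boundaries gives a permutation with

$$L^{-3}F=C_0+E_0+Q^{-1}\Phi_0+O(Q^{-2}).$$

Conversely, let $\pi$ be optimal. This upper bound and (3.2) imply $E(\rho)\le E_0+O(Q^{-1})$. Reversing $\pi$ if necessary, Lemma 5 gives $E(\rho)\ge E_0-O(Q^{-3/2})$ and $\Phi(\rho,\xi)\ge\Phi_0-O(Q^{-1/2})$. Substitution in (3.2) gives the matching lower bound. $\square$

**Theorem 1.** *Minimizing (1.1) is strongly NP-hard in each of the following cases.*

1. *$c_{ij}=a_i+a_j+b_ib_j$, with nonnegative integers $a_i,b_i$.*
2. *$c_{ij}=p_ip_j+q_iq_j$, with positive integers satisfying*
$$p_1<\dots<p_n,\qquad q_1>\dots>q_n,\qquad \sum_ip_i=\sum_iq_i,$$
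*where the ratio of any two of these $2n$ numbers is at most $1+1/n$.*

**Proof.** For large $Q$, Lemmas 4 and 6 give a computable number $C$ with

$$\bigl|\min F-C-UQ^{11}\tau\bigr|\le UQ^{11}/4 .$$

Thus $\min F$ lies below the threshold $C+UQ^{11}(k+\frac12)$ if $\tau\le k$, and above it otherwise. In both cases the margin is at least $1$. The number of tasks and all $|a_i|,|b_i|$ are polynomially bounded in $m$, and the construction takes polynomial time.

Take a large integer $K$. Replace the $b_i$ by distinct multiples of $1/K$, moving each by at most $n/K$, and round the $a_i$ to multiples of $1/K^2$. Every value of $F$ changes by less than $1/2$. Multiplying the $a_i$ by $K^2$ and the $b_i$ by $K$ scales $F$ by $K^2$. It gives polynomially bounded integers, with the $b_i$ distinct.

For any $s$ and $t$, the substitution

$$(a_i,b_i)\mapsto(a_i-sb_i+t,\ b_i+s) \tag{3.3}$$

adds $s^2+2t$ to every $c_{ij}$, and hence a constant to $F$. Suitable integers $s,t$ make all the data nonnegative. This proves case 1.

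For case 2, multiply the $a_i$ by $n^2$ and the $b_i$ by $n$. Then use (3.3) to obtain integers with $\sum b_i=0$ and $a_i\ge0$. Number the tasks so that $b_1<\dots<b_n$, and for a large integer $N$ put

$$p_i=N^2+a_i+Nb_i,\qquad q_i=N^2+a_i-Nb_i .$$

These numbers satisfy all the stated restrictions, and

$$p_ip_j+q_iq_j=2N^4+2N^2(a_i+a_j+b_ib_j)+2a_ia_j .$$

The first term contributes a constant to (1.1). The last contributes between $0$ and $n^3\max a_i^2$, which is less than $N^2$. The old objective is an integer, so it is at most an integer $k'$ exactly when the new objective, minus that constant, is less than $2N^2(k'+1)$. This proves case 2. $\square$

## 4. The approximation of the QAP with a fixed number of modes

The following algorithms show that Theorem 1 cannot be strengthened to hardness of approximation within a constant factor, unless P = NP. They replace concave terms by tangents and enumerate the resulting linear problems. Such enumeration is standard in low-rank concave minimization; see, for example, [7].

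**Theorem 2.** *Let $r$ be fixed, and let the costs be given in the form (1.2) by nonnegative integers, with mode totals $\Sigma_t=\sum_ip_i^{(t)}>0$.*

1. *For every positive integer $\ell$, a permutation whose power is at most $1+2/\ell$ times the optimum can be found by solving at most $n^{r\ell}$ linear assignment problems.*
2. *If $r\ge2$, power minimization has no fully polynomial-time approximation scheme unless P = NP.*
3. *A permutation of minimum latency can be found by solving at most $\prod_t(n\Sigma_t)$ linear assignment problems.*

**Proof.** Let $S_{tk}$ be the total activity of mode $t$ in the first $k$ positions. For any array $z=(z_{tk})$,

$$F(\pi)=\sum_t\sum_{k=1}^{n-1}S_{tk}(\Sigma_t-S_{tk})=F_z(\pi)-\sum_{t,k}(S_{tk}-z_{tk})^2,$$

where

$$F_z(\pi)=\sum_{t,k}\bigl[(\Sigma_t-2z_{tk})S_{tk}+z_{tk}^2\bigr].$$

Thus $F\le F_z$, and minimizing $F_z$ is a linear assignment problem. Solve it for every array in which $z_{tk}$ is nondecreasing in $k$ and is a multiple of $\Sigma_t/\ell$ in $[0,\Sigma_t]$. There are at most $n^{r\ell}$ such arrays. Return the best permutation found.

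For an optimal $\pi$, round $S_{tk}$ to this grid, downwards if $S_{tk}\le\Sigma_t/2$ and upwards otherwise. The resulting array is among those enumerated, and

$$(S_{tk}-z_{tk})^2\le\frac{\Sigma_t}{\ell}\min(S_{tk},\Sigma_t-S_{tk})\le\frac2\ell\,S_{tk}(\Sigma_t-S_{tk}).$$

Hence $F_z(\pi)\le(1+2/\ell)F(\pi)$, proving assertion 1.

The instances of Theorem 1 have polynomially bounded integer objective values, so a fully polynomial scheme would solve them exactly. Additional modes with all activities equal to $1$ only add a constant to $F$. This proves assertion 2.

Finally, the latency of mode $t$ is

$$\sum_{i<j}p_i^{(t)}p_j^{(t)}(\pi(i)-\pi(j))^2=\Sigma_t\min_{z_t}\sum_ip_i^{(t)}(\pi(i)-z_t)^2 .$$

The minimum is attained at the weighted mean position, which is a multiple of $1/\Sigma_t$ in $[1,n]$. Enumerating these values for all modes leaves one linear assignment problem per choice. This proves assertion 3. $\square$

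## 5. Conclusions and further research

For mixtures of independent traffic on a linear bus, the boundary of tractability lies between one mode and two. One mode is solved by SPTP. Every fixed number of modes from two on gives a strongly NP-hard power problem that still has a polynomial-time approximation scheme. Dependence also separates power from latency, which one permutation minimizes simultaneously in [5]. On the two-mode instances of Theorem 1, minimum latency can be computed in polynomial time.

Two questions remain. The latency algorithm is only pseudo-polynomial, and we have not determined the complexity of two-mode latency for activities written in binary. We also do not know whether the exponent of $n$ in the approximation scheme can be made independent of the accuracy.
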